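# Exact Explanations from Decision Paths: From Infinite Forests to Smallest Forests

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** How many trees an ensemble needs before the credit collected along its decision paths is exactly the SHAP explanation.

## Abstract

Saabas values explain a tree ensemble by reading one decision path per tree. Lundberg et al. showed that, on $M$ binary features, they become SHAP values in an infinite forest of totally random, fully developed trees. We ask how small an ensemble with this property can be, and give three answers. 1) If the trees vote with suitable weights, $\Theta(\sqrt M\,2^M)$ trees are necessary and sufficient. This is also the smallest size of a biased min-wise independent family of permutations, which Broder, Charikar, Frieze and Mitzenmacher placed between $\Omega(\sqrt M\,2^M)$ and $M2^{M-1}$ in 1998. Our construction closes that gap. 2) If each tree has its own leaf values, as in boosting, the answer is exactly $M$ for almost every data distribution, and $M/2+O(1)$ for independent features. 3) In the same setting, the worst-case answer is exactly $M\binom{M-1}{\lfloor (M-1)/2\rfloor}$. It is attained by distributions arbitrarily close to uniform.

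## 1 Introduction

The Saabas method follows an input down a tree and credits each change in the expected output to the feature that was split on [1]. SHAP values average such changes over all orderings of the features [2, 3]. Lundberg et al. connected the two: one path supplies one ordering, so an infinite random forest supplies the Shapley average [4, Theorem 2]. Related limits hold for impurity importance [5, 6].

One tree for each of the $M!$ orderings clearly does as well as an infinite forest. Call an ensemble *exact* if its Saabas values equal its SHAP values at every input. What is the smallest exact ensemble for a given model?

We have not seen this question asked about trees, but three lines of work bear on it. 1) Carefully sampled orderings approximate Shapley values [7], without being exact. 2) The cost of exact Shapley values has been studied in terms of evaluated coalitions [8], which is a different resource from orderings. 3) The closest work concerns *min-wise independent* families, in which every element of every set is equally likely to come first [9]. With equal probabilities, the smallest such family has $\operatorname{lcm}(1,\dots,M)$ members [9, 10]. With unequal probabilities, Broder et al. proved a lower bound of $\Omega(\sqrt M\,2^M)$ and an upper bound of $M2^{M-1}$ [9]. We know of no later improvement.

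This paper makes three contributions.

1. *We determine the size of the smallest exact weighted forest, up to a constant factor.* We lower the upper bound of [9] by a factor of order $\sqrt M$, which is optimal (Section 2.2).

2. *We show that freeing the leaf values usually makes the size linear.* Exactly $M$ trees are needed for almost every distribution, and about half as many under independence (Section 2.4).

3. *We find the exact worst case over distributions.* Making one input slightly more frequent than the others is enough to require exponentially many trees (Section 2.5).

## 2 Results

A model is a function $f:\{0,1\}^M\to\mathbb R$ with $M\ge3$. The data distribution $P$ gives every input positive probability. We consider three kinds of ensemble.

- In a **forest**, every tree computes $f$ and the trees are averaged. This is the setting of [4, Theorem 2], since fully developed trees fitted to the same distribution compute the same function.
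- A **weighted forest** is a forest with positive rational weights that sum to one.
- In a **sum of trees**, the leaf values are arbitrary and the trees add up to $f$.

Put
$$W=M\binom{M-1}{\lfloor (M-1)/2\rfloor}=\Big(\tfrac1{\sqrt{2\pi}}+o(1)\Big)\sqrt M\,2^M .$$

| Ensemble | Distribution | Smallest exact size | Proof |
|---|---|---|---|
| Forest | any | $\operatorname{lcm}(1,\dots,M)=e^{M+o(M)}$ | Lemma 1 and [9, 10] |
| Weighted forest | any | $\Theta(\sqrt M\,2^M)$ | Theorems 1 and 2 |
| Sum of trees | almost every | $M$ | Theorem 3 |
| Sum of trees | independent features | between $\lfloor M/2\rfloor+1$ and $\lceil M/2\rceil+2$ | Theorem 4 |
| Sum of trees | worst case | $W$ | Theorem 5 |

Each upper bound holds for every model. Each lower bound holds for Lebesgue-almost every model, even if the ensemble is designed for that model.

### 2.1 Exact forests are decompositions of a single flow

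An ordering of the features is a path from $\emptyset$ to the full set in the lattice of feature subsets. The Shapley weights define a unit flow on this lattice. A forest is exact for all models precisely when, at every input, its decision paths add up to that flow (Methods 2). This condition is equivalent to min-wise independence, so the first row of the table follows from known results.

### 2.2 Weighted forests need $\Theta(\sqrt M\,2^M)$ trees

The widest layer of the lattice has $W$ arcs, and a path uses only one of them. A divisibility argument raises the resulting lower bound from $W$ to $(2-o(1))W$ (Methods 3).

Our main result is that $O(W)$ paths suffice (Methods 4). Equivalently, the Shapley value of every $M$-player game is one fixed weighted average of marginal contributions along $O(\sqrt M\,2^M)$ orderings.

There is one equation for each of the $M2^{M-1}$ arcs, so each weight must help satisfy about $\sqrt M$ equations. We achieve this by giving each path a string of bits $h_1,h_2,\dots$ and the weight $\sum_k h_kc_k$. The paths are routed so that two paths differing only in $h_k$ meet at their $k$-th stop. There the difference of their weights supplies the required coefficient $c_k$. This is the two-query decoding of the Hadamard code (see [11]), carried out on butterfly networks that tile a cube. A rounding argument then makes all weights positive.

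### 2.3 The saving is special to the Shapley weights

Any probability distribution on orderings defines an attribution rule, called a random-order value [12], and a unit flow. These flows form a polytope of dimension $(M-2)2^{M-1}+1$. Almost all of them therefore need $(M-2)2^{M-1}+2$ orderings, because the convex hulls of fewer orderings have smaller dimension. So the earlier upper bound is asymptotically right for rules arbitrarily close to the Shapley value. Our construction uses the fact that Shapley weights depend only on the size of a subset.

### 2.4 Sums of trees usually need only linearly many trees

With free leaf values, each split becomes an adjustable contribution to one feature. For almost every distribution, the $M$ cyclic shifts of one ordering provide enough splits, and no $M-1$ trees do (Methods 5.1).

Under independence, each shift is needed on only half of the inputs. One tree can then serve two shifts by choosing between them after its first two splits. With two or three extra trees, this nearly meets the lower bound (Methods 5.2).

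### 2.5 One overrepresented input forces exponentially many trees

Start from the uniform distribution, for which about $M/2$ trees suffice, and move any positive amount of mass onto a single input. The smallest exact sum of trees jumps to $W$. No distribution requires more (Methods 5.3). In the worst case, then, free leaf values save only a constant factor over one weight per tree.

## 3 Discussion

The size of a finite version of [4, Theorem 2] depends on how the trees are combined. Equal votes are limited by divisibility, weighted votes by the width of the subset lattice, and sums of trees by the dependence among the features.

These results concern exact equality. For approximating the explanation of one model, sampling remains far cheaper [7]. We have not determined the leading constant for weighted forests, and our construction improves on $M2^{M-1}$ only for large $M$. Our lower bound also does not cover irrational weights tuned to a particular model.

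# Methods

## Methods 1: Saabas values and SHAP values

Let $X\sim P$ and $f_x(S)=E[f(X)\mid X_S=x_S]$. The SHAP values are
$$\phi_i(f,x)=\sum_{S\subseteq[M]\setminus i}w(S,i)\,\big[f_x(S\cup i)-f_x(S)\big],\qquad w(S,i)=\frac1{M\binom{M-1}{|S|}}. \tag{1}$$
In particular, $w\ge1/W$.

A tree splits on each feature at most once along a path. We identify a node $u$ with the set of inputs that reach it. Suppose the tree computes $g$, and $x$ passes from $u$ to $u'$ by a split on $i$. The Saabas value of feature $i$ at $x$ is then $E[g\mid u']-E[g\mid u]$. It is zero if the path never splits on $i$. The Saabas values of an ensemble are combined with the same weights as its predictions.

Splitting a leaf without changing its value does not affect these quantities. We may therefore assume that all trees are fully developed. A tree is *oblivious* if all its paths use the same ordering.

## Methods 2: From forests to flows

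Consider the directed graph on the subsets of $[M]$ with an arc $(S,i)$ from $S$ to $S\cup i$ for each $i\notin S$. A *segment* is a directed path with at least one arc. A *chain* is a segment from $\emptyset$ to $[M]$, or equivalently an ordering. We identify a segment with the indicator function of its arcs.

The function $w$ is the average of all chains, so it is a unit flow. We use two standard facts about flows in an acyclic network [13].

- A nonnegative integer flow of value $N$ is a sum of $N$ source-to-sink paths.
- A nonnegative flow of integer value can be made integral, with the same value, by rounding each arc up or down.

**Lemma 1.** *Fix tree shapes with real weights $\lambda_t$, and let $\pi_t(x)$ be the chain followed by $x$ in tree $t$. Suppose every tree computes $f$. The Saabas and SHAP values at $x$ agree for all $f$ if and only if*
$$\sum_t\lambda_t\,\pi_t(x)=w. \tag{2}$$

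*Proof.* The Saabas values are given by (1) with $w$ replaced by the left side of (2). The $2^M$ indicators of the sets $\{y:y_S=x_S\}$ are linearly independent, and $P$ is positive. Hence $S\mapsto f_x(S)$ can be any set function. For fixed $i$, the differences in (1) can therefore be chosen freely, so their coefficients must agree. ∎

Any decomposition of $w$ into chains with positive rational weights thus gives a weighted forest of oblivious trees that is exact for all models. Conversely, a weighted forest that violates (2) at some input is exact only for a proper subspace of models. There are countably many choices of shapes and rational weights. So for almost every $f$, every exact weighted forest satisfies (2).

For $i\in A$, the total weight of the chains in which $i$ is the first element of $A$ is the total load on the arcs $(S,i)$ with $S\cap A=\emptyset$. By Möbius inversion, (2) holds exactly when this weight is always $1/|A|$. This is min-wise independence.

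The same inversion shows that $Nw$ is integral exactly when $1,\dots,M$ all divide $N$. Flow decomposition then gives the known size $\operatorname{lcm}(1,\dots,M)$ for equal weights [9, 10].

## Methods 3: A lower bound for weighted forests

**Theorem 1.** *If $w$ is a real linear combination of $N$ chains, then*
$$N\ge\max_{0<k<M}\big(M-\gcd(k,M)\big)\binom Mk\ge(2-o(1))\,W .$$

*Proof.* Fix a set $S$ of size $k$. Form a bipartite multigraph whose vertices are the $k$ arcs entering $S$ and the $M-k$ arcs leaving it. Each chain through $S$ gives one edge.

An entering arc has load $1/(k\binom Mk)$, and a leaving arc has load $1/((M-k)\binom Mk)$. A connected component with $\alpha$ entering and $\beta$ leaving arcs therefore has $\alpha/k=\beta/(M-k)$. So $\alpha$ is a positive multiple of $k/\gcd(k,M)$. There are at most $\gcd(k,M)$ components, and hence at least $M-\gcd(k,M)$ edges.

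Every chain visits exactly one set of size $k$, which proves the first inequality. For the second, take $k=\lfloor(M-1)/2\rfloor$. Then $\gcd(k,M)$ divides $M-2k\le2$. ∎

## Methods 4: A weighted forest of optimal order

**Theorem 2.** *The flow $w$ is a convex combination, with rational weights, of $O(\sqrt M\,2^M)$ chains.*

We may assume that $M$ is large. We first show that segments can stand in for chains. We then represent $w$ by few segments with weights of both signs, and finally remove the signs. Segments are always counted with multiplicity.

### Methods 4.1: Segments are as good as chains

**Lemma 2.** *If $w$ is a nonnegative rational combination of $N$ segments, then it is a rational convex combination of at most $N$ chains.*

*Proof.* Replace each segment by one auxiliary arc from its first vertex to its last, carrying its weight. This preserves the net outflow at every vertex. So we obtain a unit flow in an acyclic network with $N$ arcs.

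Repeatedly choose a path of positive arcs from $\emptyset$ to $[M]$ and subtract its smallest load. Each step empties an arc, so the flow is exhausted within $N$ steps. Expanding the auxiliary arcs turns these paths into chains. ∎

### Methods 4.2: A signed representation

**Lemma 3.** *The flow $w$ is a rational linear combination of $O(\sqrt M\,2^M)$ segments, with each arc lying in $O(M)$ of them.*

*Proof.* Divide the features into sets $B$ and $C$ whose sizes differ by at most one. We represent the function that equals $w$ on arcs adding a feature of $B$, and zero on all other arcs. Exchanging $B$ and $C$ then handles the rest. Number the features so that $B=\{1,\dots,b\}$.

**Step 1: reduce to diamonds.** Let $i<j$ be consecutive elements of a set $S\subseteq B$. They define a *diamond* $d$ with top $S$ and bottom $S\setminus\{i,j\}$. Its positive side is the two-arc segment through $S\setminus i$, and its negative side is the one through $S\setminus j$. For $\gamma\subseteq C$, let $\partial(d,\gamma)$ be the positive side minus the negative side, with $\gamma$ added to every vertex.

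Fix $\gamma$, and process the nonempty sets $S=\{i_1<\dots<i_k\}\subseteq B$ in order of decreasing size. Subtract multiples of the diamonds with top $S$ and pairs $(i_1,i_2),(i_2,i_3),\dots$ in turn. Choose the multiples to cancel the load on the arcs that enter $S\cup\gamma$ by adding $i_1,\dots,i_{k-1}$. No arc cancelled earlier is disturbed, and at most one arc remains for each $S$.

The initial loads depend on $\gamma$ only through $|\gamma|$, so the multiples do too. We use the remaining arcs, at most $2^M$ in total, as segments of length one. It is left to represent a function of the form
$$\sum_d\sum_{\gamma\subseteq C}c(d,|\gamma|)\,\partial(d,\gamma),\qquad c(d,|\gamma|)\in\mathbb Q. \tag{3}$$

**Step 2: link the diamonds into strings.** There are at most $b2^b$ diamonds. For $T\subseteq B$, let $\mathrm{bot}(T)$ and $\mathrm{top}(T)$ count the diamonds with bottom $T$ and with top $T$. At each $T$, pair as many diamonds ending there as possible with diamonds starting there. This partitions the diamonds into *strings*, in which each top is the next bottom. The number of strings is $\sum_T(\mathrm{bot}(T)-\mathrm{top}(T))_+$.

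For a uniformly random $T$, the two counts have the same mean. The variance of $\mathrm{top}(T)=(|T|-1)_+$ is at most $b/4$.

The count $\mathrm{bot}(T)$ is the number of intervals $[i,j]$ with $i<j$ that are disjoint from $T$. Disjoint intervals give independent events. Two intersecting intervals whose union has $\ell$ elements give covariance at most $2^{-\ell}$, and there are at most $b\ell^4$ such pairs. So this variance is also $O(b)$. It follows that there are $O(\sqrt b\,2^b)$ strings.

**Step 3: tile the subsets of $C$ by ladders.** Choose $m=\lfloor|C|/4\rfloor$ disjoint blocks of four features in $C$. Within a block, numbered $1,2,3,4$, distinguish four of the sixteen possible states:

| | bit 0 | bit 1 |
|---|---|---|
| low | $\{1\}$ | $\{2\}$ |
| high | $\{1,2,3\}$ | $\{1,2,4\}$ |

Either low state can be raised to either high state by adding two features.

Let $I=I(\gamma)$ be the set of blocks in which $\gamma$ is low or high. Fix $I$ and the part of $\gamma$ outside these blocks. Then $\gamma$ is described by the set $z\subseteq I$ of high blocks and by $|I|$ bits. Its size does not depend on the bits.

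The subsets of $I$ can be partitioned into $\binom{|I|}{\lfloor|I|/2\rfloor}$ sequences $z_1\subset\dots\subset z_t$ that grow one element at a time [14]. Each sequence defines a *ladder*. Its $k$-th *rung* consists of the $2^{|I|}$ sets $\gamma$ with high blocks $z_k$, and its *width* is $2^{|I|}$. The rungs of all ladders partition the subsets of $C$.

The total width of the ladders is
$$\sum_{\gamma\subseteq C}2^{-|I(\gamma)|}\binom{|I(\gamma)|}{\lfloor|I(\gamma)|/2\rfloor}\le\sum_{\gamma\subseteq C}\frac1{\sqrt{|I(\gamma)|+1}}\le\frac{2\cdot2^{|C|}}{\sqrt{m+1}} .$$
The last step uses Jensen's inequality: for uniform $\gamma$, the size $|I|$ is binomial with parameters $m$ and $1/4$, so $E[1/(|I|+1)]\le4/(m+1)$.

**Step 4: encode and route.** Take a string of $r$ diamonds and a ladder of $t$ rungs. Divide the $r\times t$ array of (diamond, rung) pairs into its $r+t-1$ diagonals. After renumbering, a diagonal is a sequence $(d_1,z_1),\dots,(d_s,z_s)$ of consecutive diamonds and consecutive rungs. All sets on a rung have the same size. So the part of (3) belonging to this diagonal has the form
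$$\sum_{k=1}^s c_k\sum_{\gamma\text{ on rung }z_k}\partial(d_k,\gamma). \tag{4}$$

A *walker* starts at the bottom of $d_1$ in the $B$ coordinates, and at a set on rung $z_1$ in the $C$ coordinates. It also carries one hidden bit. We use all $2^{|I|+1}$ possible walkers.

At stage $k$, a walker crosses $d_k$. If $k<s$, it then raises the block in $z_{k+1}\setminus z_k$, exchanging that block's bit with its hidden bit.

Let $h_k$ be the hidden bit while the walker crosses $d_k$. No block is raised twice, so $h_1,\dots,h_s$ are distinct coordinates of the walker's $|I|+1$ initial bits. Its position on rung $z_k$ displays all initial bits other than $h_k$. Hence each set on that rung is visited by exactly two walkers, whose initial bits differ only in $h_k$.

Assign to each walker the number
$$a=\sum_{k=1}^s h_kc_k ,$$
and two segments with weights $a$ and $-a$. They use the same arcs when raising a block, and opposite sides of every diamond. The first takes the positive side of $d_k$ exactly when $h_k=1$.

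The two segments cancel on every arc that adds a feature of $C$. At $(d_k,\gamma)$ they contribute $(2h_k-1)\,a\,\partial(d_k,\gamma)$. Of the two walkers there, the one with $h_k=1$ has a value of $a$ larger by $c_k$. Together they contribute $c_k\,\partial(d_k,\gamma)$, which gives (4).

**Size analysis.** Each diagonal uses four times as many segments as the width of its ladder. Summing $4(r+t)\cdot\text{width}$ over all strings and ladders gives
$$4\Big[(\text{number of diamonds})(\text{total width})+(\text{number of strings})\,2^{|C|}\Big]=O(\sqrt M\,2^M).$$

Each pair $(d,\gamma)$ is crossed by four segments, and an arc adding a feature of $B$ lies in at most $b+2$ diamonds. An arc adding a feature of $C$ is used only while raising a block. It determines the preceding pair $(d,\gamma)$ up to $b$ choices of $d$ and two choices of low state. So every arc lies in $O(M)$ segments. ∎

### Methods 4.3: Removing one digit

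**Lemma 4.** *Let $F$ be any integer-valued function on the arcs, and let $q\ge2$. There are at most $(2\sqrt M+16q)2^M$ segments, with weights in $\{0,\dots,q-1\}$, whose weighted sum is congruent to $F$ modulo $q$. Each arc lies in exactly two of them.*

*Proof.* Make two copies of each arc $e$. We will choose a residue $a_e$ and label the copies $a_e$ and $F(e)-a_e$ modulo $q$. We want the labels to be evenly spread at every vertex, and we use the rounding method of Beck and Fiala [15].

Introduce variables $y_{e,a}\in[0,1]$ with $\sum_a y_{e,a}=1$, initially all equal to $1/q$. For each vertex and each residue $a$, define two *counts*: the sums of $y_{e,a}+y_{e,F(e)-a}$ over the entering arcs and over the leaving arcs. Each variable has total coefficient 4 across all counts.

Call a variable *free* if it lies strictly between 0 and 1. Call a count *large* if the coefficients of its free variables total more than 8. If $n>0$ variables are free, fewer than $n/2$ counts are large. At most $n/2$ arcs have a free variable, since such an arc has at least two.

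Hence some nonzero change of the free variables preserves every large count and every equation $\sum_a y_{e,a}=1$. Move in that direction until another variable reaches 0 or 1, and repeat. At the end, each arc has one chosen residue $a_e$.

A count changes only after it stops being large, and then by at most 8 in total. So at a vertex $S$, each label occurs $2|S|/q\pm8$ times on entering copies and $2(M-|S|)/q\pm8$ times on leaving copies.

At every vertex, join as many entering copies as possible to leaving copies with the same label. This partitions the copies into segments of constant label, and we use the label as the weight. At most $2\,\big|M-2|S|\big|+16q$ segments start at $S$. The average of $\big|M-2|S|\big|$ over all $S$ is at most $\sqrt M$. ∎

### Methods 4.4: Proof of Theorem 2

Let $q=\lceil\sqrt M\rceil$. Start with the flow $7Ww$, which is at least 7 on every arc.

Represent it as in Lemma 3. Reduce each weight modulo $q^{-3}$ to the interval $[0,q^{-3})$, and subtract the segments with these reduced weights. The remaining loads are multiples of $q^{-3}$. Each arc has lost $O(Mq^{-3})$, which is less than 1 for large $M$.

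Apply Lemma 4 in units of $q^{-3}$ and subtract the resulting segments. Repeat in units of $q^{-2}$, and then of $q^{-1}$. Each of these three rounds removes less than 2 from every arc. What remains is a nonnegative integer function $G$.

So far we have subtracted $n=O(\sqrt M\,2^M)$ segments, each with a rational weight in $[0,1)$. Make $G(e)$ copies of each arc $e$, and join as many entering and leaving copies as possible at every vertex. This writes $G$ as a sum of segments of weight one. Their number is the sum of the positive net outflows of $G$.

For $7Ww$, that sum is $7W$. Subtracting a segment raises the net outflow only at its last vertex, and by less than 1. So $G$ needs at most $7W+n$ segments.

Thus $7Ww$ is a nonnegative rational combination of at most $7W+2n=O(\sqrt M\,2^M)$ segments. Divide by $7W$ and apply Lemma 2. ∎

## Methods 5: Sums of trees

For a subcube $u$ that does not fix feature $i$, let
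$$\psi_{u,i}(x)=\mathbf 1_u(x)\,\big(x_i-P(X_i=1\mid u)\big).$$
Let $H_i$ be the span of all these functions. Given a collection of tree shapes, let $V_i\subseteq H_i$ be the span of those $\psi_{u,i}$ for which some tree splits the node $u$ on $i$.

**Lemma 5.** *If $V_i=H_i$ for all $i$, then every model has an exact sum of trees with these shapes. Otherwise, the models that have one lie in a proper subspace.*

*Proof.* At a node $u$ that splits on $i$, the change in a tree's expected output is a multiple $c_u\psi_{u,i}$. The coefficients can be chosen freely, by letting the tree compute a constant plus $\sum_u c_u\psi_{u,i(u)}$. So the possible Saabas values of the ensemble are exactly the elements of $V_1\times\dots\times V_M$.

In $L^2(P)$, the function $x\mapsto f_x(S\cup i)-f_x(S)$ is the sum of the orthogonal projections of $f$ onto the $\psi_{u,i}$ whose subcubes fix exactly $S$. By (1), the map $f\mapsto\phi_i(f,\cdot)$ is a combination of the projections onto all the $\psi_{u,i}$, with positive coefficients. Its range is therefore $H_i$. If $V_i\ne H_i$, the requirement $\phi_i\in V_i$ defines a proper subspace of models.

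If $V_i=H_i$ for all $i$, choose the coefficients so that the Saabas values are the $\phi_i$, and let the constants add up to $E[f]$. The trees then sum to $E[f]+\sum_i\phi_i=f$. ∎

There are finitely many collections of $N$ shapes. So for almost every $f$, the smallest exact sum of trees has the same size, which we call $N(P)$. It is the least $N$ for which $V_i=H_i$ can hold for all $i$. A tree has $2^M-1$ internal nodes, so
$$N(P)\,(2^M-1)\ge\sum_i\dim H_i . \tag{5}$$

Below, feature indices are taken modulo $M$, and $\sigma_j$ denotes the ordering $j+1,j+2,\dots,j$.

### Methods 5.1: Almost every distribution

**Theorem 3.** *Suppose every two features are dependent given any assignment to any subset of the other features. Then $N(P)=M$. This hypothesis holds for almost every $P$.*

*Proof.* Each conditional independence is the vanishing of a nonzero polynomial in the probabilities. This proves the last claim.

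Take the oblivious trees $\sigma_1,\dots,\sigma_M$, and let $g$ be orthogonal to $V_i$ in $L^2(P)$. Then $\operatorname{Cov}(g,X_i\mid u)=0$ at every node $u$ that splits on $i$. The tree $\sigma_i$ shows that $g$ does not depend on $x_i$.

Suppose $g$ does not depend on $x_i,\dots,x_{i+m-1}$, where $1\le m<M$. In $\sigma_{i+m}$, the nodes that split on $i$ fix all features except $i,\dots,i+m$. On such a node, $g=\alpha+\beta x_{i+m}$. Since $\operatorname{Cov}(X_{i+m},X_i\mid u)\ne0$, we get $\beta=0$. By induction, $g$ is constant.

Hence $V_i=H_i$ is the space of all mean-zero functions, of dimension $2^M-1$. These $M$ trees suffice, and (5) shows that fewer do not. ∎

### Methods 5.2: Independent features

**Theorem 4.** *If the features are independent, then $\lfloor M/2\rfloor+1\le N(P)\le\lceil M/2\rceil+2$.*

*Proof.* Here $\psi_{u,i}=\mathbf 1_u\,(x_i-E[X_i])$. Thus $\dim H_i=2^{M-1}$, and (5) gives $N(P)>M/2$.

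Let $U_i$ be the span of the indicators of the nodes that split on $i$. We need $U_i$ to contain every function that does not depend on $x_i$.

First let $M=2n$. For $j=1,\dots,n$, build a tree that begins by reading $x_{j+1}$ and $x_{j+n+1}$. If they are equal, it reads the remaining features in the order $\sigma_j$. Otherwise it uses $\sigma_{j+n}$. Every index $j$ modulo $M$ then has a region $R_j$, in one of these trees, with three properties:

- Membership in $R_j$ depends only on $x_{j+1}$ and $x_{j+n+1}$.
- Flipping $x_{j+1}$ exchanges $R_j$ with its complement.
- On $R_j$, the last $n-1$ features read are $j-n+2,\dots,j$, in that order.

Fix $i$, and let $\mathcal F_m$ be the space of functions that do not depend on $x_i,\dots,x_{i+m}$. Take $0\le m\le n-2$ and $j=i+m$. By the third property, $U_i$ contains every member of $\mathcal F_m$ that vanishes outside $R_j$.

Given $g\in\mathcal F_m$, define $g'(x)$ by setting $x_{j+1}$ so that $x$ lies outside $R_j$ and then evaluating $g$. Then $g'\in\mathcal F_{m+1}$, and $g-g'$ is a member of $\mathcal F_m$ that vanishes outside $R_j$. So $\mathcal F_m\subseteq U_i+\mathcal F_{m+1}$. Iterating gives $\mathcal F_0\subseteq U_i+\mathcal F_{n-1}$.

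The space $\mathcal F_{n-1}$ consists of the functions of $x_{i-n},\dots,x_{i-1}$. Add the two oblivious trees $\sigma_0$ and $\sigma_n$. One of them reads all these features before $i$, which puts $\mathcal F_{n-1}$ inside $U_i$. Hence $n+2$ trees suffice.

For odd $M$, use this construction on the first $M-1$ features, placed under both branches of a root split on feature $M$. Add one more tree that reads feature $M$ last. ∎

### Methods 5.3: The worst distribution

**Theorem 5.** *For every $P$ we have $N(P)\le W$. Equality holds for $P=(1-\varepsilon)\,\mathrm{Uniform}+\varepsilon\,\delta_0$ with any $0<\varepsilon<1$, where $\delta_0$ is the point mass at the all-zero input.*

*Proof.* The flow $Ww$ has value $W$ and is at least 1 on every arc. Round it to an integer flow and decompose it. This gives $W$ chains that cover all arcs. The corresponding oblivious trees contain every possible split $(u,i)$, so $V_i=H_i$ for all $i$.

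Now take the stated distribution and fix $i$. For $S\subseteq[M]\setminus i$, let $u_S=\{x:x_S=0\}$, and write $u_*=u_{[M]\setminus i}$. For some $\kappa>0$,
$$P(X_i=1\mid X_{[M]\setminus i})=\tfrac12-\kappa\,\mathbf 1_{u_*}.$$

Apply the linear map $g\mapsto E[g\mid X_{[M]\setminus i}]$ to the functions $\psi_{u,i}$. If $u$ does not contain the all-zero input, the image is zero. Otherwise $u=u_S$ for some $S$, and the image is
$$\kappa\,\big(P(u_*\mid u_S)\,\mathbf 1_{u_S}-\mathbf 1_{u_*}\big).$$
This vanishes for $S=[M]\setminus i$. The images for the other sets $S$ are linearly independent, because the indicators $\mathbf 1_{u_S}$ are.

So $V_i=H_i$ requires that, for every $S\subsetneq[M]\setminus i$, some tree split $u_S$ on $i$. There are $W$ such pairs $(S,i)$ with $|S|=\lfloor(M-1)/2\rfloor$. Each tree supplies only one of them, namely the node at that depth on the path of the all-zero input. Hence $N(P)\ge W$. ∎
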